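# The Local Minimax Delay of Online Change-Point Detection up to a Vanishing Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time needed to detect a small change depends jointly on its size and on the false-alarm constraint. The local theory for persistent Laplacian features bounds this time within a constant factor, under growth conditions that link the two. We determine it up to a vanishing fraction of one observation. The minimax delay equals an explicit function of the average run length and the two Kullback–Leibler divergences, plus a bounded ladder-height correction, plus an error that tends to zero. No relation between the size of the change and the run length is required. The features may be lattice-valued, continuous or unbounded. We also prove two non-asymptotic results. For arbitrary independent observations, the error of the explicit formula is at most an absolute constant times a kurtosis ratio, and this order is sharp. For dependent observations with bounded log-likelihood increments, we give two-sided bounds with numerical constants and a recursion that attains them. For local changes in a Markov transition law, these bounds determine the minimax delay up to a bounded number of observations.

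## 1. Introduction

An online detector must react quickly to a change while raising few false alarms. Lorden (1971) formalised this goal as the minimisation of a worst-case delay, subject to a lower bound $\mathcal A$ on the average run length (ARL). For independent observations, the cumulative sum (CUSUM) rule of Page (1954) solves the problem (Moustakides, 1986). The optimal value, however, has no closed form in general.

Nie and Yue (2026) study this value for persistent Laplacian (PL) features of sliding windows. In their local model, a finitely supported feature law $P_0$ changes to an exponential tilt $P_1$ of size $n^{-1/2}$. Let $\gamma$ be their ridge-whitened separation and $\kappa\ge1$ their ridge factor. Their Theorem 1 places the minimax delay $R_{\mathcal A}$ between
$$
\frac{2\log\mathcal A}{\kappa\gamma^2}\{1+o(1)\}
\qquad\text{and}\qquad
\frac{2\log\mathcal A}{\gamma^2}\{1+o(1)\},
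$$
under conditions that include $\log n=o(\log\mathcal A)$. The gap is of order $n\log\mathcal A$.

We reduce this gap to $o(1)$. Write $I_0=\mathrm{KL}(P_0\|P_1)$ and $I_1=\mathrm{KL}(P_1\|P_0)$, and let $b>0$ solve $e^b-1-b=\mathcal AI_0$. Theorem 1 states that
$$
R_{\mathcal A}=\frac{e^{-b}-1+b}{I_1}+(1-e^{-b})\Delta+o(1)
$$
whenever $n\to\infty$ and $\mathcal A\to\infty$, at arbitrary rates. The constant $\Delta$ depends only on $P_0$ and the direction of the tilt. Finite support is replaced by an exponential moment. Theorem 2 bounds the error of the leading term for every pair of laws with four log-likelihood moments and every $\mathcal A\ge1$. Theorem 3 treats dependent observations, including changes of a transition law that preserve the marginal law. Nie and Yue list both the moment condition and such transition changes as open directions.

## 2. Related Work

***Optimality and fixed alternatives.*** Moustakides (1986) and Ritov (1990) proved the exact optimality of CUSUM. For a fixed nonarithmetic pair of laws, renewal theory expands its delay up to $o(1)$ as $\mathcal A\to\infty$ (Tartakovsky et al., 2014). Lai (1998) obtained the leading term for dependent data. These expansions keep the two laws fixed.

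***Small changes.*** Our leading term is the exact minimax delay for Brownian motion (Beibel, 1996; Shiryaev, 1996). Moustakides (2004) extended that result to Itô processes by measuring time in Kullback–Leibler units, and Theorem 3 uses the same clock. In discrete time, the formula is the approximation of Khan (1978), which ignores overshoots. The closest recent result is Proposition 3.3 of Ramtin et al. (2026). It gives the first-order behaviour of $R_{\mathcal A}$ in all three regimes of $\mathcal AI_0$, provided the mean overshoots vanish. The leading term is therefore known. Our contribution is the additive accuracy, its uniformity, and the constant term.

***Overshoot corrections.*** Siegmund (1979; 1985, Chapter X) corrects diffusion approximations by shifting the boundaries by mean overshoots. For strongly nonlattice exponential families with $\mathcal A\asymp n$, this captures the terms of order $n$ and $\sqrt n$. The same shift enters the ARL and the delay, so the cancellation of the first correction is implicit in his formulas. Blanchet and Glynn (2006) give complete expansions for the maximum of a random walk, also under a strong nonlattice condition. No finitely supported law satisfies that condition. Fischer and Ramdas (2024) modify sequential probability ratio tests to avoid overshoot. Algorithm 1 has a similar aim but a different construction.

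## 3. Method

### 3.1 Online Monitoring and Minimax Risk

Let $X_1,X_2,\ldots$ be the monitored variables, for example the PL feature vectors of successive windows. Under $\mathbb P_\nu$, they are in state 0 before time $\nu$ and in state 1 from $\nu$ onward. Thus $\mathbb P_1$ is in state 1 throughout. We write $\mathbb P_0$ for the no-change law. Except in Section 4.4 and Appendix C, the observations are independent, with distinct and mutually absolutely continuous laws $P_0$ and $P_1$.

For a stopping time $\tau\ge1$ of a filtration $(\mathscr F_t)$, Lorden's delay is
$$
\bar d(\tau)=\sup_{\nu\ge1}\operatorname*{ess\,sup}\mathbb E_\nu\{(\tau-\nu+1)^+\mid\mathscr F_{\nu-1}\}.
$$
Let $R_{\mathcal A}$ be the infimum of $\bar d(\tau)$ subject to $\mathbb E_0\tau\ge\mathcal A$ when $\mathscr F_t=\sigma(X_1,\ldots,X_t)$. This is the risk studied by Nie and Yue. Let $R^*_{\mathcal A}\le R_{\mathcal A}$ be the same infimum when $\mathscr F_t$ also contains independent uniform variables $\xi_1,\ldots,\xi_t$, so that randomisation is allowed.

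Put $\phi(x)=e^x-1-x$, and define $g:[0,\infty)\to[0,\infty)$ by $g(\phi(x))=\phi(-x)$ for $x\ge0$. Then
$$
g'(\phi(x))=e^{-x},\qquad \log(1+a)-1\le g(a)\le\log(1+a). \tag{1}
$$
Both inequalities follow from $e^x\ge1+\phi(x)$. In particular, $g$ is increasing, concave and 1-Lipschitz. Define $b>0$ and the delay formula by
$$
\phi(b)=\mathcal AI_0,\qquad D_{\mathcal A}=\frac{g(\mathcal AI_0)}{I_1}=\frac{\phi(-b)}{I_1}. \tag{2}
$$

### 3.2 CUSUM Statistic and Page Rules

Let $\ell_t$ be the log-likelihood ratio of $X_t$, and set
$$
S_t=\sum_{j\le t}\ell_j,\qquad W_0=0,\qquad Z_t=W_{t-1}+\ell_t,\qquad W_t=Z_t^+.
$$
A new *cycle* begins whenever $W_t=0$. A *Page rule* with threshold $\eta>0$ continues when $Z_t<\eta$ and stops when $Z_t>\eta$. At the first tie $Z_t=\eta$ of a cycle, its decision is a fixed function of the observations and uniform variables of that cycle. It ignores later ties in the cycle. We write $T_{\eta,q}$ for the Page rule that stops at a first tie when $\xi_t\le q$.

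### 3.3 A Recursion with a Prescribed Run Length

Suppose that $|\ell_t|\le s$. The following recursion treats both boundaries so that the conditional mean of $\phi$ is preserved. For independent observations its ARL is exactly $\phi(\bar b)/I_0$, so it needs no calibration by simulation.

**Algorithm 1.** *Input:* $s>0$ and $\bar b\ge2s$. Put $c=\bar b-s$ and $w_0=0$. At time $t$, compute $z_t=w_{t-1}+\ell_t$.

1. If $z_t<0$, let $w_t$ be the positive solution of $\phi(w_t)=\phi(z_t)$.
2. If $0\le z_t\le c$, set $w_t=z_t$.
3. If $z_t>c$, raise an alarm with probability $\{\phi(z_t)-\phi(c)\}/\{\phi(\bar b)-\phi(c)\}$. Otherwise set $w_t=c$.

*Output:* the alarm time $T^\circ$.

## 4. Theory

### 4.1 Local Model and Ladder Constant

Fix a law $P_0$ on $\mathbb R^p$ and a direction $h$. Assume that
$$
\mathbb E_0e^{a|h^\top X|}<\infty\ \text{ for some }a>0,\qquad \sigma^2=\operatorname{Var}_0(h^\top X)>0.
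$$
Let $dP_1/dP_0\propto\exp(h^\top x/\sqrt n)$. Then $I_0\sim I_1\sim\sigma^2/(2n)$. The model of Nie and Yue is the finitely supported case, and there $I_1\sim\kappa\gamma^2/2$.

Put $Y_t=(h^\top X_t-\mathbb E_0h^\top X)/\sigma$, and consider the partial sums $Y_1+\cdots+Y_t$, $t\ge1$, under $\mathbb P_0$. Let $H_+$ be their first positive value and $-H_-$ their first nonpositive value. Let $\zeta_\pm$ have density $\mathbb P_0(H_\pm>x)/\mathbb E_0H_\pm$ on $(0,\infty)$. Define
$$
\Delta=\operatorname{Var}\zeta_+-\operatorname{Var}\zeta_-,\qquad
\operatorname{Var}\zeta_\pm=\frac{\mathbb E_0H_\pm^3}{3\mathbb E_0H_\pm}-\left(\frac{\mathbb E_0H_\pm^2}{2\mathbb E_0H_\pm}\right)^2.
$$

### 4.2 Oracle Detection Delay

**Theorem 1.** *In the local model, let $n\to\infty$ and $\mathcal A\to\infty$ at arbitrary rates. Then*
$$
R_{\mathcal A}=D_{\mathcal A}+(1-e^{-b})\Delta+o(1),
$$
*and the same expansion holds for $R^*_{\mathcal A}$. It is attained by a nonrandomised Page rule with ARL at least $\mathcal A$.*

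No condition is placed on the arithmetic structure of the support.

**Corollary 1.** *Suppose in addition that $n^2\log\mathcal A=o(\mathcal A)$, as is the case when $\log n=o(\log\mathcal A)$. Then*
$$
R_{\mathcal A}=\frac{\log(\mathcal AI_0)-1}{I_1}+\Delta+o(1).
$$
*The oracle rule $T_{\log\mathcal A,1}$ of Nie and Yue exceeds this delay by $2\sigma^{-2}n\log n\,\{1+o(1)\}$.*

Both results are proved in Appendix B. By (1) and Theorem 1, $I_1R_{\mathcal A}=\log(1+\mathcal A/n)+O(1)$. Hence the lower bound quoted in Section 1 holds exactly when $\log n=o(\log\mathcal A)$. Outside that range, Theorem 1 supplies the correct value.

### 4.3 A Non-Asymptotic Bound for Arbitrary Laws

We now drop the tilting model. Define the kurtosis ratio
$$
\mathcal K=\frac{\mathbb E_0\ell_1^4+\mathbb E_1\ell_1^4}{\min(I_0,I_1)^2}.
$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every pair $P_0,P_1$ with $\mathbb E_0\ell_1^4+\mathbb E_1\ell_1^4<\infty$ and every $\mathcal A\ge1$,*
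$$
|R^*_{\mathcal A}-D_{\mathcal A}|\le C\mathcal K .
$$

Appendix B contains the proof. In the local model, $\mathcal K\to8\mathbb E_0Y_1^4$. The bound then stays finite as the change shrinks, and it does not involve the feature dimension. Section 5 shows that the order $\mathcal K$ cannot be improved.

### 4.4 Dependent Observations

Suppose that each state specifies a conditional law of $X_t$ given the past, and that these laws do not depend on $\nu$. Assume that they are mutually absolutely continuous, with log-likelihood ratio $\ell_t$. Put
$$
i_{0,t}=-\mathbb E_0(\ell_t\mid\mathscr F_{t-1}),\qquad i_{1,t}=\mathbb E_1(\ell_t\mid\mathscr F_{t-1}).
$$
Assume that, for $k=0,1$, there are constants $I_k>0$ and adapted processes $0\le u_{k,t}\le B_k$ such that
$$
i_{k,t}=I_k+u_{k,t-1}-\mathbb E_k(u_{k,t}\mid\mathscr F_{t-1}). \tag{3}
$$
The $I_k$ are then the information rates, and we use them in (2). Set $B=B_0+B_1$. For independent observations, $B=0$.

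**Theorem 3.** *Assume (3) and $|\ell_t|\le s\le1$, and let $\mathcal A\ge1$. Run Algorithm 1 with the smallest $\bar b\ge2s$ such that $\phi(\bar b)\ge\mathcal AI_0+B_0$. Then $\mathbb E_0T^\circ\ge\mathcal A$ and*
$$
D_{\mathcal A}-\frac{s^2/2+B}{I_1}\le R^*_{\mathcal A}\le\bar d(T^\circ)\le D_{\mathcal A}+\frac{4s^2+B}{I_1}.
$$
*If $B_0=0$ and $\mathcal AI_0\ge\phi(2s)$, then $\mathbb E_0T^\circ=\mathcal A$.*

**Corollary 2.** *Let $(X_t)$ be a finite Markov chain with a given initial state. Suppose that its transition matrix changes from an irreducible $Q_0$ to*
$$
Q_1(x,x')=Q_0(x,x')\{1+n^{-1/2}h(x,x')+o(n^{-1/2})\},
$$
*where $h$ does not vanish identically on the support of $Q_0$. Then $R^*_{\mathcal A}$ and $\bar d(T^\circ)$ both equal $D_{\mathcal A}+O(1)$, uniformly over $\mathcal A\ge1$ and all large $n$.*

The proofs are in Appendix C. The two matrices may have the same stationary law.

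## 5. Examples

***Symmetric scores.*** Weak and strict ladder heights differ only by an atom at zero. Hence $\Delta=0$ when $Y_1$ is symmetric, and $R_{\mathcal A}=D_{\mathcal A}+o(1)$. This covers Gaussian mean shifts.

***Two feature values.*** Suppose that the feature takes two values, such as the PL spectra of the path and star trees of Nie and Yue. Let the value favoured by the tilt have probability $1/k$, where $k\ge2$ is an integer. In units of $(k-1)^{-1/2}$, the steps are $k-1$ and $-1$.

In these units $\zeta_-$ is uniform on $(0,1)$. By ladder duality, the walk visits every nonpositive integer equally often on average before it becomes positive. Thus $H_+$ is uniform on $\{1,\ldots,k-1\}$, and
$$
\Delta=\frac1{k-1}\left(\frac{2k^2-2k-1}{36}-\frac1{12}\right)=\frac{(k-2)(k+1)}{18(k-1)}.
$$
Here $\mathcal K\to8\mathbb E_0Y_1^4\le8k$. If $\mathcal A/n\to\infty$, then $R^*_{\mathcal A}-D_{\mathcal A}\to\Delta$, which grows like $k/18$. The order in Theorem 2 is therefore sharp.

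## 6. Discussion

At a fixed threshold, overshoots change the delay by a term of order $\sqrt n$. They shift the ARL by a matching amount, so this term disappears when the delay is expressed through the ARL. What remains is a difference of two boundary variances.

Several questions remain. Like the theorem they improve, our results assume known laws, so they do not cover estimated scores. The upper bounds in Theorems 2 and 3 allow randomisation, whereas Theorem 1 does not need it. For dependent data we have not identified the constant term. Finally, the hypotheses of Theorem 3 must be checked separately for features of overlapping windows, which need not form a Markov chain.

## Appendix A. Auxiliary Theoretical Results

In Appendices A and B, the observations are independent, $I_0$ and $I_1$ are finite, and $\ell$ denotes a generic increment. Since $\ell>0$ with positive probability, the expected run length of a Page rule is bounded over all starting values, in both states.

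The first lemma is the theorem of Moustakides (1986). We include a proof, based on his inequality (4), because we need arbitrary tie-breaking.

**Lemma 1.** *Every Page rule $T$ satisfies $\bar d(T)=\mathbb E_1T=R^*_{\mathcal A}$ with $\mathcal A=\mathbb E_0T$. Moreover, if $\eta_0>0$, every $\mathcal A\ge\mathbb E_0T_{\eta_0,0}$ equals $\mathbb E_0T_{\eta,q}$ for some $\eta\ge\eta_0$ and $q\in[0,1]$.*

*Proof.* ***Worst history.*** On $\{T\ge\nu\}$, start a fresh copy of the rule at time $\nu$ with the same inputs. The original statistic is strictly larger than the copy until both equal zero, after which the rules agree. If the copy stops before then, the original statistic exceeds $\eta$. Thus the original rule stops no later than the copy, and $\bar d(T)=\mathbb E_1T$.

***Ratio bound.*** Let $\mathbb E_0\tau\ge\mathcal A$. We may assume that $\mathbb E_0\tau=\mathcal A$, after truncating $\tau$ at one of two consecutive times chosen by an independent coin. This does not increase its delay.

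Set $Z_0=-\infty$ and $c_k=(1-e^{Z_k})^+$. The recursion gives $e^{W_t}=\sum_{k=0}^tc_ke^{S_t-S_k}$. By a change of measure,
$$
\mathbb E_0\sum_{t<\tau}e^{W_t}
=\sum_{k\ge0}\mathbb E_0\big[c_k\,\mathbb E_{k+1}\{(\tau-k)^+\mid\mathscr F_k\}\big]
\le\bar d(\tau)\,\mathbb E_0\sum_{k<\tau}c_k. \tag{4}
$$
Equality holds for $T$, because $c_k>0$ forces $W_k=0$. It therefore suffices to prove
$$
\mathbb E_0\sum_{t<\tau}f(Z_t)\le\mathbb E_0\sum_{t<T}f(Z_t) \tag{5}
$$
for bounded nonincreasing $f$. Indeed, the choices $f(z)=(1-e^z)^+$ and $f(z)=-e^{z^+\wedge\eta}$ then give $\bar d(\tau)\ge\bar d(T)$.

***Optimal stopping.*** Let $\rho=\inf\{t\ge1:Z_t\ge\eta\}$ and
$$
J(z)=\mathbb E_0\Big[\sum_{t<\rho}\{f(Z_t)-\lambda\}\,\Big|\,Z_0=z\Big],
$$
with $\lambda$ chosen so that $J(\eta)=0$. The function $J$ is bounded, and
$$
J(z)=f(z)-\lambda+\mathbb E_0J\{(z^++\ell)\wedge\eta\}.
$$
Two copies of the chain $z\mapsto(z^++\ell)\wedge\eta$ with common increments stay ordered and meet almost surely. Iterating the equation shows that $J$ is nonincreasing. Hence $J(z\wedge\eta)=J(z)^+$.

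It follows that $J(Z_t)^++\sum_{j<t}\{f(Z_j)-\lambda\}$ is a supermartingale with bounded increments, and a martingale up to $T$. Optional stopping and $\mathbb E_0\tau=\mathbb E_0T$ give (5).

***Calibration.*** The ARL of $T_{\eta,q}$ is continuous in $q$ and increases to infinity with $\eta$. As $\eta'$ tends to $\eta$ from the left or the right, $T_{\eta',q}$ tends to $T_{\eta,1}$ or $T_{\eta,0}$, respectively. By dominated convergence, varying $q$ fills every jump of the ARL. ∎

For a Page rule $T$, let $N$ be the length of the first cycle, cut off at the alarm. Let $\pi_k$ be the $\mathbb P_k$-probability that this cycle ends in an alarm, and put $U=\max(-Z_N,0)$. Let $\chi_+$ have the $\mathbb P_1$-law of $Z_T-\eta$. Let $\chi_-$ have density $\mathbb P_0(U>x)/\mathbb E_0U$ on $(0,\infty)$. Define
$$
L_\pm=-\log\mathbb Ee^{-\chi_\pm},\qquad
M_\pm=\frac{\mathbb E(\chi_\pm e^{-\chi_\pm})}{\mathbb Ee^{-\chi_\pm}},\qquad
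y=\eta+L_++L_-.
$$
Convexity of the cumulant generating function and $xe^{-x}\ge x-x^2$ give
$$
0\le M_\pm\le L_\pm\le\mathbb E\chi_\pm\le M_\pm+\mathbb E\chi_\pm^2. \tag{6}
$$

**Lemma 2.** *Every Page rule satisfies*
$$
I_0\mathbb E_0T=\phi(y)+(L_+-M_+)-\phi(L_-), \tag{7}
$$
$$
I_1\mathbb E_1T=\phi(-y)+(\mathbb E\chi_+-L_+)-(L_--M_-)+\{e^{L_-}(1-M_-)-1\}e^{-y}. \tag{8}
$$

*Proof.* The cycles are independent and identically distributed. Hence $\mathbb E_kT=\mathbb E_kN/\pi_k$, and $Z_T$ has the law of $S_N$ given an alarm. Put $\beta=\eta+L_+$. Changing measure at time $N$ gives
$$
\pi_0=\pi_1e^{-\beta},\quad \pi_1-\pi_0=\mathbb E_0(1-e^{-U}),\quad
\mathbb E_0Z_T=\eta+M_+,\quad \mathbb E_1U=\mathbb E_0(Ue^{-U}).
$$
For smooth $F$ with $F(0)=0$ and bounded derivative, $\mathbb E_0F(U)=\mathbb E_0U\cdot\mathbb EF'(\chi_-)$. Therefore
$$
\mathbb E_0U=e^{L_-}(\pi_1-\pi_0),\qquad \mathbb E_1U=(1-M_-)(\pi_1-\pi_0).
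$$
Wald's identity for $S_N$ now yields
$$
I_0\mathbb E_0T=e^{L_-}(e^\beta-1)-\eta-M_+,\qquad
I_1\mathbb E_1T=\eta+\mathbb E\chi_+-(1-M_-)(1-e^{-\beta}). \tag{9}
$$
Substitute $\eta=y-L_+-L_-$ and $\beta=y-L_-$. ∎

Write $I=\min(I_0,I_1)$, $m_j=\mathbb E_0|\ell|^j+\mathbb E_1|\ell|^j$ and $\delta^2=m_4/I=\mathcal KI$.

**Lemma 3.** *There are absolute constants $\delta_0,C>0$ such that, if $\delta\le\delta_0$, then $\max(I_0,I_1)\le CI$ and every Page rule has the following properties.*

(a) *For every starting value and $x\ge0$,*
$$
\mathbb E_1\#\{t<T:W_t\ge\eta-x\}\le C(x+\delta)^2/I.
$$

(b) *For $u\ge0$,*
$$
\mathbb P(\chi_+>u)\le CI^{-1}\mathbb E_1\{(|\ell|+\delta)^2;|\ell|>u\}.
$$
*The same bound holds for the $\mathbb P_1$-overshoot of $S$ over any nonnegative level. With $\mathbb E_0$ on the right, it holds for $\mathbb P_0(U>u)$.*

(c) *If $\eta\ge\delta$, then $\mathbb E\chi_\pm^2\le C\delta^2$.*

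*Proof.* ***Moments.*** We use
$$
|e^x-1|\le|x|(1+e^x)/2,\qquad |\phi(x)-x^2/2|\le|x|^3(1+e^x)/6.
$$
The first inequality gives $2I\le\mathbb E_0\{\ell(e^\ell-1)\}\le m_2/2$. Cauchy–Schwarz then gives $m_3\le\delta m_2$ and $m_2\le\delta^2$. Since $I_0=\mathbb E_0\phi(\ell)$ and $I_1=\mathbb E_1\phi(-\ell)$, we also have
$$
|\mathbb E_1\ell^2-\mathbb E_0\ell^2|\le m_3/2,\qquad |I_k-\mathbb E_k\ell^2/2|\le m_3/6.
$$
For small $\delta_0$, the quantities $I_k$, $m_2$ and $\operatorname{Var}_k\ell$ are thus within absolute factors of $I$. Also $m_3\le C\delta I$.

For $x\ge\delta$, let $r(x)=\lceil C_1x^2/I\rceil\le Cx^2/I$. The Berry–Esseen error for $S_{r(x)}$ is at most $C\delta\{r(x)I\}^{-1/2}$. The drift is positive in state 1 and negative in state 0. Hence a large absolute $C_1$ ensures that
$$
\mathbb P_1(S_{r(x)}>2x)\ge\tfrac14,\qquad \mathbb P_0(S_{r(x)}<-2x)\ge\tfrac14. \tag{10}
$$

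***Upper boundary.*** Whenever $t<T$, $W_t\ge\eta-x$ and no trial is running, start a trial of $r(x+\delta)$ steps. By (10), each trial produces an alarm with conditional probability at least $1/4$. The expected number of trials is at most four, which proves (a).

An overshoot above $u$ at time $t+1$ requires $|\ell_{t+1}|>u$ and $W_t\ge\eta-|\ell_{t+1}|$. Summing over $t$, and using independence and (a), proves the bound for $\chi_+$. The same trials apply to $S$ below a level. Under $\mathbb P_0$, they apply to visits of the first cycle to $[0,x]$. This proves (b). Integrating (b) gives $\mathbb E\chi_+^2\le C(m_4+\delta^2m_2)/I\le C\delta^2$.

***Lower boundary.*** Let $U_t=W_t-Z_t$. The proof of Lemma 2 shows that
$$
\Lambda:=\mathbb E_0\sum_{t=1}^TU_t=\frac{\mathbb E_0U}{\pi_0}=e^{L_-}(e^\beta-1)\ge\eta .
$$
Let $\delta\le x\le\eta$. Start successive disjoint trials of $r(x)$ steps at times $t<T$ with $W_t\le x$. Call a trial successful if its increments sum to less than $-2x$. The $U_t$ of a successful trial sum to at least $x$, and all trials except possibly the last end before $T$. By (10), the expected number of trials is at most $4(1+\Lambda/x)\le8\Lambda/x$. Therefore
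$$
\mathbb E_0\#\{t<T:W_t\le x\}\le C\Lambda(x+\delta)/I .
$$
This bound extends to all $x\ge0$, by monotonicity and because $W_t\le\eta$ before $T$. Since $U_{t+1}\le|\ell_{t+1}|\mathbf 1\{W_t\le|\ell_{t+1}|\}$,
$$
3\mathbb E\chi_-^2=\frac{\mathbb E_0U^3}{\mathbb E_0U}=\frac1\Lambda\,\mathbb E_0\sum_{t=1}^TU_t^3\le\frac{C(m_4+\delta m_3)}{I}\le C\delta^2 .\qquad∎
$$

We now turn to the local model, where constants may depend on the law of $Y_1$. Put $\varepsilon=\sigma/\sqrt n$. Then
$$
\ell_t=\varepsilon(Y_t-c_\varepsilon),\qquad c_\varepsilon=\varepsilon^{-1}\log\mathbb E_0e^{\varepsilon Y_1}\sim\varepsilon/2,\qquad I_k\sim\varepsilon^2/2,\qquad\delta\asymp\varepsilon .
$$
For small $\varepsilon$, the variable $Y_1$ has a uniformly bounded exponential moment in both states. Also $\mathbb E_0U\ge\mathbb E_0\max(-\ell,0)\ge\varepsilon/C$. By Lemma 3(b),
$$
\mathbb P(V>\varepsilon u)\le Ce^{-u/C},\qquad u\ge0, \tag{11}
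$$
uniformly in the threshold or level. Here $V$ may be $\chi_+$, $\chi_-$, the variable $U$ under $\mathbb P_0$, or an overshoot of $S$ under $\mathbb P_1$.

The next proof couples the walk with a stationary renewal process, in the spirit of Lindvall (1977). It uses two local limit theorems. Let $\Sigma_m$ be a sum of $m$ independent copies of a variable with mean zero and variance one, and let $\varphi$ be the standard normal density.

- If the variable lies in $a+d\mathbb Z$ with $d$ maximal, then $\sqrt m\,\mathbb P(\Sigma_m=x)-d\varphi(x/\sqrt m)\to0$ uniformly over $x\in ma+d\mathbb Z$ (Gnedenko and Kolmogorov, 1954).
- If it lies in no such set, then for each $\alpha>0$, $\sqrt m\,\mathbb P(x\le\Sigma_m<x+\alpha)-\alpha\varphi(x/\sqrt m)\to0$ uniformly in $x$ (Stone, 1965).

**Lemma 4.** *In the local model, suppose that $\varepsilon\to0$ and $\liminf\eta>0$. Then, for any Page rules with these thresholds, $\chi_+/\varepsilon$ converges in law to $\zeta_+$.*

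*Proof.* We work under $\mathbb P_1$ with $\tilde S_t=S_t/\varepsilon$.

***Stationary overshoot.*** Let $H^\varepsilon$ be the first positive value of $\tilde S$. The law of any fixed number of the $Y_t$ converges in total variation to their $\mathbb P_0$-law, and $c_\varepsilon$ tends to zero from above. Hence $H^\varepsilon$ converges in law to $H_+$.

Let $\zeta^\varepsilon$ have density $\mathbb P_1(H^\varepsilon>x)/\mathbb E_1H^\varepsilon$. By (11), these densities are uniformly bounded and $\zeta^\varepsilon$ converges in law to $\zeta_+$. Let $S'$ be a copy of $\tilde S$ started at an independent $\zeta^\varepsilon$. Its record values form a stationary renewal process. Thus its overshoot over every nonnegative level has the law of $\zeta^\varepsilon$.

***Coupling.*** Fix $\alpha>0$ and put $m=\lfloor\varepsilon^{-3/2}\rfloor$. We claim that, uniformly for bounded $z$, there is an integer $0\le j=O(1/\varepsilon)$ for which the laws of $\tilde S_m$ and $z+\tilde S_{m+j}$ have a coupling with difference less than $\alpha$, with probability $1-o(1)$. Since $mI_1\to0$, Pinsker's inequality lets us give the $Y_t$ their fixed $\mathbb P_0$-law.

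In the nonlattice case, take $j=0$. By Stone's theorem and the central limit theorem, the probabilities that the two laws assign to the cells of a grid of width $\alpha$ differ by $o(1)$ in $\ell^1$. This gives the coupling.

In the lattice case, choose $j$ so that $z+j(a-c_\varepsilon)$ lies at distance less than $\alpha$ from $d\mathbb Z$.

- If $a/d$ is irrational, a bounded $j$ suffices, because the multiples of $a$ are dense modulo $d$.
- If $a/d$ is rational with denominator $r$, let $j$ run through the multiples of $r$. Modulo $d$, the point moves in steps of size $rc_\varepsilon\to0$. It completes the circle by $j=r+d/c_\varepsilon=O(1/\varepsilon)$.

After a shift of less than $\alpha$, the two laws lie on the same coset of $d\mathbb Z$. Their means differ by $O(1)$ and their variances have ratio tending to one. By the lattice local limit theorem, their total variation distance is $o(1)$. The claim follows.

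***Free walk.*** Apply the claim conditionally on $\zeta^\varepsilon=z$. Fill in the initial paths of $\tilde S$ and $S'$ from their conditional laws given the endpoints, and use common increments afterwards. The initial paths have size $O_{\mathbb P}(\varepsilon^{-3/4})$.

Let $x\ge K:=\varepsilon^{-7/8}$. With probability at least $1-C\alpha$, the first value of $S'$ above $x-\alpha$ exceeds $x+\alpha$. Outside a further event of probability $o(1)$, the walk $\tilde S$ then crosses $x$ at the corresponding step without a tie, and the two overshoots differ by less than $\alpha$. Now let $\alpha\downarrow0$. Uniformly over $x\ge K$, the overshoot of $\tilde S$ converges in law to $\zeta_+$, and the probability of a tie tends to zero.

***Reflection.*** Consider the first time that $W/\varepsilon$ exceeds $\eta/\varepsilon-2K$. By (11), its distance below $\eta/\varepsilon$ lies in $[K,2K]$ with probability $1-o(1)$. Pinsker's inequality and Donsker's theorem apply to the next $\lfloor\varepsilon^{-15/8}\rfloor$ steps. Their fluctuation scale satisfies $K\ll\varepsilon^{-15/16}\ll\eta/\varepsilon$. Hence, with probability $1-o(1)$, the statistic crosses the threshold before it returns to zero. Its overshoot is then that of the free walk. ∎

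## Appendix B. Proofs of the Main Results

**Proof of Theorem 1.**

***Choice of threshold.*** If $\eta/\varepsilon$ is bounded, (7) and (11) show that the ARL is bounded. By Lemma 1, there are therefore $\eta$ and $q$ with
$$
\mathbb E_0T_{\eta,q}=\mathcal A,\qquad R^*_{\mathcal A}=\mathbb E_1T_{\eta,q},\qquad\eta/\varepsilon\to\infty .
$$

***Cancellation.*** Put $v_\pm=\operatorname{Var}\chi_\pm$ and $\mu=\mathbb E\chi_-$. By (11) and Taylor's theorem,
$$
L_\pm=\mathbb E\chi_\pm-v_\pm/2+O(\varepsilon^3),\qquad M_\pm=\mathbb E\chi_\pm-v_\pm+O(\varepsilon^3).
$$
Equations (7) and (8) become
$$
\phi(b)=\phi(y)+\tfrac12(v_+-\mu^2)+O(\varepsilon^3),
$$
$$
I_1R^*_{\mathcal A}=\phi(-y)+\tfrac12(v_+-v_-)+\tfrac12(v_--\mu^2)e^{-y}+O(\varepsilon^3).
$$
Since $b,y\ge0$, we have $|\phi(b)-\phi(y)|\ge(b-y)^2/2$. Hence $b=y+O(\varepsilon)=\eta+O(\varepsilon)$. By (1) and the mean value theorem,
$$
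\phi(-b)=\phi(-y)+\tfrac12(v_+-\mu^2)e^{-b}+O(\varepsilon^3).
$$
The terms in $\mu^2$ cancel on subtraction. Dividing by $I_1=\varepsilon^2/2+O(\varepsilon^3)$ gives
$$
R^*_{\mathcal A}=D_{\mathcal A}+(1-e^{-b})\frac{v_+-v_-}{\varepsilon^2}+O(\varepsilon). \tag{12}
$$

***Limit of the correction.*** Fix a path of $(Y_t)$ under $\mathbb P_0$. Since $0<c_\varepsilon\to0$ and $\eta/\varepsilon\to\infty$, the first cycle eventually ends at the first nonpositive partial sum of the $Y_t$. Thus $U/\varepsilon\to H_-$ almost surely. By (11), $v_-/\varepsilon^2\to\operatorname{Var}\zeta_-$.

Along a subsequence with $\liminf\eta>0$, Lemma 4 and (11) give $v_+/\varepsilon^2\to\operatorname{Var}\zeta_+$. Along a subsequence with $\eta\to0$, we have $b\to0$, so both $(1-e^{-b})\Delta$ and the correction in (12) tend to zero. This proves the expansion for $R^*_{\mathcal A}$.

***Removal of randomisation.*** Put $u=\eta/\varepsilon$. Let $G$ be the set of finite increment sequences that lead from zero to the first tie of a cycle. If $\mathbb P_1(G)=0$, no randomisation is used. Assume otherwise.

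A sequence in $G$ has at least $\sqrt u$ terms or contains an increment of size at least $\varepsilon\sqrt u$. Under $\mathbb P_1$, the atoms of $Y_1$ have masses bounded away from one, and its tails are uniformly exponential. Each sequence therefore has probability at most $\omega=Ce^{-\sqrt u/C}$. Since all atoms on $G$ are this small, there is a Borel set $G'\subseteq G$ with
$$
\mathbb P_1(G')=q'\,\mathbb P_1(G),\qquad 0\le(q-q')\mathbb P_1(G)\le\omega .
$$
The likelihood ratio equals $e^\eta$ throughout $G$, so $\mathbb P_0(G')=q'\mathbb P_0(G)$ as well.

Consider the nonrandomised Page rule that stops at a first tie exactly on $G'$. In both states it has the same $\pi_k$ and $\mathbb E_kN$ as $T_{\eta,q'}$. By Lemma 1, it has the same ARL and Lorden delay. Its ARL is at least $\mathcal A$, because $q'\le q$.

By Lemma 3(a) with $x=\eta$, the expected time to an alarm under $\mathbb P_1$ is at most $Cu^2$ from any position. The same bound applies to the expected number of cycles. Hence $T_{\eta,q'}$ and $T_{\eta,q}$ differ with probability at most $Cu^2\omega$, and
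$$
0\le R_{\mathcal A}-R^*_{\mathcal A}\le\mathbb E_1T_{\eta,q'}-\mathbb E_1T_{\eta,q}\le Cu^4\omega\to0 .\qquad∎
$$

**Proof of Corollary 1.** As $a\to\infty$, $g(a)=\log a-1+O(a^{-1}\log a)$. The remainder contributes $O(n^2\mathcal A^{-1}\log\mathcal A)=o(1)$ to $D_{\mathcal A}$, and $b\to\infty$. This gives the first claim. By (8) and (11), $I_1\mathbb E_1T_{\log\mathcal A,1}=\log\mathcal A-1+o(1)$. The excess delay is therefore $\{\log(1/I_0)+o(1)\}/I_1$. ∎

**Proof of Theorem 2.** Constants in this proof are absolute. Since $\delta^2/I_1\le\mathcal K$, it suffices to show that
$$
|I_1R^*_{\mathcal A}-g(\mathcal AI_0)|\le C\delta^2. \tag{13}
$$

***The case $\delta\le\delta_0$.*** If $\mathcal A\ge\mathbb E_0T_{\delta,0}$, take the optimal rule from Lemma 1, with $\eta\ge\delta$. By (6)–(8) and Lemma 3(c),
$$
|\mathcal AI_0-\phi(y)|+|I_1R^*_{\mathcal A}-\phi(-y)|\le C\delta^2.
$$
This implies (13), because $g$ is 1-Lipschitz.

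For $T_{\delta,0}$ itself, $y\le C\delta$, so $I_0\mathbb E_0T_{\delta,0}\le C\delta^2$. If $\mathcal A<\mathbb E_0T_{\delta,0}$, then $g(\mathcal AI_0)\le C\delta^2$. The deterministic rule $\lceil\mathcal A\rceil$ gives $I_1R^*_{\mathcal A}\le2\mathcal AI_1\le C\delta^2$. Again (13) holds.

***Upper bound for $\delta>\delta_0$.*** Lorden (1970) proved that a random walk with step $\ell$ and positive mean has expected overshoot at most $\mathbb E(\ell^+)^2/\mathbb E\ell$ over every nonnegative level. The rule $T_{\eta,0}$ stops no later than the first passage of $S$ above $\eta$. Also $(x^+)^2\le3\phi(-x)+x^4$. Wald's identity therefore gives
$$
I_1\mathbb E_1T_{\eta,0}\le\eta+3+\delta^2. \tag{14}
$$
The process $\phi(W_t)-I_0t$ is a $\mathbb P_0$-supermartingale, so $\mathbb E_0T_{b,0}\ge\phi(b)/I_0=\mathcal A$. Since $b\le g(\mathcal AI_0)+1$, (14) gives the upper half of (13).

***Lower bound for $\delta>\delta_0$.*** Let $\mathcal H=1-\mathbb E_0e^{\ell/2}=\frac12\mathbb E_0(e^{\ell/2}-1)^2$. For $K\ge1$, considering $x\ge-K$ and $x<-K$ separately gives
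$$
\phi(x)\le CK(e^{x/2}-1)^2+x^4/K^3.
$$
Take $\mathbb P_0$-expectations with $K=2+2\delta^2$, and use $m_4\le\delta^2I_0$. This yields $I_0\le C\delta^2\mathcal H$.

The process $e^{S_t/2}+\mathcal H\sum_{j<t}e^{S_j/2}$ is a nonnegative $\mathbb P_0$-martingale. For any Page rule, $S_j\ge0$ when $j<N$. Hence
$$
\mathcal H\,\mathbb E_0N\le1-\mathbb E_0e^{S_N/2}\le\mathbb E_0(1-e^{-U})=\pi_0(e^\beta-1).
$$
Thus $1+I_0\mathbb E_0T\le C\delta^2e^\beta$. By (6) and (9), $\beta\le I_1\mathbb E_1T+1$. Now (1) gives
$$
g(I_0\mathbb E_0T)\le I_1\mathbb E_1T+C\delta^2.
$$
If $\mathcal A\ge\mathbb E_0T_{1,0}$, apply this to the optimal rule. Otherwise apply it to $T_{1,0}$ and use (14), which gives $g(\mathcal AI_0)\le C\delta^2$. In both cases the lower half of (13) follows. ∎

## Appendix C. Bounds for Dependent Observations

**Proof of Theorem 3.** All the laws $\mathbb P_\nu$ and $\mathbb P_0$ are equivalent on each $\mathscr F_t$. Given $\mathscr F_t$, the future has the same law under $\mathbb P_{t+1}$ and $\mathbb P_1$. For bounded $\mathscr F_{t-1}$-measurable $w$,
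$$
\mathbb E_0\{\phi(w+\ell_t)\mid\mathscr F_{t-1}\}=\phi(w)+i_{0,t},\qquad
\mathbb E_1\{\phi(-w-\ell_t)\mid\mathscr F_{t-1}\}=\phi(-w)+i_{1,t}. \tag{15}
$$
By (3), $u_{k,t}+\sum_{j\le t}(i_{k,j}-I_k)$ is a $\mathbb P_k$-martingale. Hence every bounded stopping time $\tau$ satisfies
$$
\Big|\mathbb E_k\Big\{\sum_{t<j\le\tau}i_{k,j}\,\Big|\,\mathscr F_t\Big\}-I_k\,\mathbb E_k\{(\tau-t)^+\mid\mathscr F_t\}\Big|\le B_k. \tag{16}
$$
Since $i_{k,j}\ge0$, both one-sided bounds extend to all stopping times by monotone convergence.

***Lower bound.*** Let $\mathbb E_0\tau\ge\mathcal A$ and $\bar d(\tau)<\infty$. We use the remaining delay as a state variable, a standard device in constrained control. By (16),
$$
y_t:=\mathbb E_1\Big\{\sum_{t<j\le\tau}i_{1,j}\,\Big|\,\mathscr F_t\Big\}\in[0,d],\qquad d:=I_1\bar d(\tau)+B_1.
$$
Define $v_t\ge s$ by $\phi(-v_t)=\phi(-s)+d-y_t$, and put $z=v_{t-1}+\ell_t\ge0$. On $\{\tau\ge t\}$, we have $y_{t-1}=i_{1,t}+\mathbb E_1(y_t\mid\mathscr F_{t-1})$. By (15), $\phi(-v_t)$ and $\phi(-z)$ then have the same conditional $\mathbb P_1$-mean.

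Concavity of $g$ and (1) give $\phi(v_t)-\phi(z)\ge e^z\{\phi(-v_t)-\phi(-z)\}$. Therefore, on $\{\tau\ge t\}$,
$$
\mathbb E_0\{\phi(v_t)-\phi(z)\mid\mathscr F_{t-1}\}
\ge e^{v_{t-1}}\,\mathbb E_1\{\phi(-v_t)-\phi(-z)\mid\mathscr F_{t-1}\}=0 .
$$
By (15), $\phi(v_t)-\sum_{j\le t}i_{0,j}$ is a $\mathbb P_0$-submartingale up to $\tau$. Also $0\le\phi(v_t)\le g^{-1}\{\phi(-s)+d\}$. Optional stopping and (16) yield
$$
\mathcal AI_0\le g^{-1}\{\phi(-s)+d\}+B_0.
$$
Since $g$ is 1-Lipschitz and $\phi(-s)\le s^2/2$, we obtain $g(\mathcal AI_0)\le I_1\bar d(\tau)+s^2/2+B$.

***ARL of Algorithm 1.*** In step 1, $w_t\le|z_t|\le s\le c$. Thus $w_t\in[0,c]$ before the alarm, and $z_t\le\bar b$. Set $w_{T^\circ}=\bar b$. Each of the three steps preserves the conditional mean of $\phi$. By (15), $\phi(w_t)-\sum_{j\le t}i_{0,j}$ is a $\mathbb P_0$-martingale up to $T^\circ$.

Stopping at $T^\circ\wedge m$ and using (16) shows that $\mathbb E_0T^\circ<\infty$. Letting $m\to\infty$ gives $|I_0\mathbb E_0T^\circ-\phi(\bar b)|\le B_0$. Both ARL claims follow.

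***Loss at the lower boundary.*** Put $\lambda=e^{-s^2/3}$ and $f(w)=w+\lambda e^{-w}$. Then $\mathbb E_1\{f(z_t)\mid\mathscr F_{t-1}\}=f(w_{t-1})+i_{1,t}$.

Suppose that step 1 maps $-u$ to $v$, and let $r=u+v\le2s$. The equation $\phi(v)=\phi(-u)$ reads $e^v-e^{-u}=r$. Hence
$$
e^{u-v}=\left\{\frac{\sinh(r/2)}{r/2}\right\}^2\le e^{r^2/12}\le\frac1\lambda,
\qquad f(v)-f(-u)=r(1-\lambda e^{u-v})\ge0 .
$$
So step 1 does not decrease $f$.

***Loss at the upper boundary.*** The ratio
$$
\mu(w)=\frac{f'(w)}{\phi'(w)}=e^{-w}\Big(1+\frac{1-\lambda}{e^w-1}\Big)
$$
is positive and decreasing on $(0,\infty)$. Thus $f(z)\le f(c)+\mu(c)\{\phi(z)-\phi(c)\}$ for $z\ge c$. Set $F_t=f(w_t)$ before the alarm, and
$$
F_{T^\circ}=f^*:=f(c)+\mu(c)\{\phi(\bar b)-\phi(c)\}.
$$
In step 3, the mean of $F_t$ over the randomisation is at least $f(z_t)$. Hence $F_t-\sum_{j\le t}i_{1,j}$ is a $\mathbb P_1$-submartingale up to $T^\circ$, with $\lambda\le F_t\le f^*$. Conditional optional stopping and (16) give
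$$
I_1\bar d(T^\circ)\le f^*-\lambda+B_1.
$$

***Delay bound.*** Since $c\ge s$,
$$
e^{-c}\{\phi(\bar b)-\phi(c)\}=\phi(s)+s(1-e^{-c})\le e^c-1 .
$$
Also $f(c)-\lambda=\phi(-c)+(1-\lambda)(1-e^{-c})$. Convexity gives $\phi(-c)+s(1-e^{-c})\le\phi(-\bar b)$. Combining these relations,
$$
f^*-\lambda\le\phi(-\bar b)+\phi(s)+2(1-\lambda)\le\phi(-\bar b)+2s^2 .
$$
Finally, the choice of $\bar b$ gives $\phi(-\bar b)\le\max\{2s^2,\,g(\mathcal AI_0)+B_0\}$. This proves the upper bound. ∎

**Proof of Corollary 2.** We may take $s=O(n^{-1/2})$. The conditional divergences have the form $i_{k,t}=i_k(X_{t-1})$, and Taylor expansion gives
$$
i_k(x)=\frac1{2n}\sum_{x'}Q_0(x,x')h(x,x')^2+o(n^{-1}).
$$
Let $\Pi_k$ be the matrix whose rows equal the stationary law of $Q_k$. The stationary means $I_k$ of the $i_k$ are of exact order $n^{-1}$.

Irreducibility and $Q_1\to Q_0$ imply that $(\mathrm{Id}-Q_k+\Pi_k)^{-1}$ is bounded for large $n$. Applying this matrix to $i_k-I_k$ gives a solution of $u_k-Q_ku_k=i_k-I_k$ of size $O(n^{-1})$. Add a constant to make $u_k$ nonnegative, and put $u_{k,t}=u_k(X_t)$. Then (3) holds with $B=O(n^{-1})$. Hence $(4s^2+B)/I_1=O(1)$, and Theorem 3 applies. ∎
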